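# BARRIERS IN BREGMAN–GROMOV–WASSERSTEIN CLUSTERING: A SHARP PROTOTYPE THRESHOLD AND ITS DEPENDENCE ON THE GENERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman–Gromov–Wasserstein (BGW) clustering fits a learned prototype graph to a pairwise relation, and its solutions can be separated by barriers in the loss. We ask how many prototypes must be available before any two $K$-prototype solutions can be joined without a barrier. For $k$-means, $2K$ centers suffice. For BGW the answer has order $K^2$ for every generator, already on heat kernels of simple regular graphs. It equals $(\sqrt2-1+o(1))K^2$ if and only if the second derivative of the generator is log-concave. For these generators we also determine the worst-case relative barrier at every budget $L\ge2K$: it is $[1-\frac12(1+L/K^2)^2]_++o(1)$. The squared loss belongs to this class. The Kullback–Leibler and Itakura–Saito generators need a strictly larger constant, and the logistic generator needs $(1-o(1))K^2$ prototypes. If only the diagonal of the prototype relation is learned, no number of prototypes suffices.

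## 1 INTRODUCTION

Gromov–Wasserstein (GW) methods partition a graph by coupling it to a small target graph (Xu et al., 2019; Chowdhury & Needham, 2021; Vincent-Cuaz et al., 2022). BGW clustering (Anonymous, 2027) learns the target relation under a Bregman loss. Its authors find that different starts lead to different solutions, and they record a rise of the objective along three prescribed paths between such solutions. A prescribed path bounds the true barrier only from above. Their paths also keep the number of prototypes fixed.

A learned relation offers a way around a barrier. We can add empty prototypes, let them take mass and learn their relations along the path, and empty them again at the end. **How many prototypes are needed before every barrier between two $K$-prototype solutions disappears?**

For $k$-means, one keeps both sets of centers and shifts the mass from one set to the other. The cost is linear along this path, so $2K$ centers suffice. In BGW the same path also pays for pairs of nodes that follow different solutions. We show that, in the worst case, avoiding this cost takes quadratically many prototypes.

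Our contributions are the following.

1. For generators $\varphi$ with log-concave $\varphi''$, we determine the asymptotic worst-case barrier at every budget $L\ge 2K$. It vanishes at $(\sqrt2-1+o(1))K^2$ prototypes.
2. We prove the lower bound for every generator and all continuous paths, using near-optimal partitions of a graph heat kernel.
3. We show that the constant $\sqrt2-1$ characterizes log-concavity of $\varphi''$, and that the largest constant over all generators is $1$.

## 2 Barriers with Spare Prototypes

A *generator* is an analytic function $\varphi$ with $\varphi''>0$ on an open interval $I$, where $(0,1)\subseteq I\subseteq(0,\infty)$. An *instance* consists of a positive probability vector $\mu\in\mathbb R^N$ and a symmetric $N\times N$ relation $D$ with entries in $I$. Its smallest and largest entries are $m$ and $M$.

### 2.1 Objective and reduced loss

Plans with $L$ prototypes form the polytope
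$$\mathcal C_L=\Big\{\pi\in\mathbb R_{\ge0}^{N\times L}:\ \sum_k\pi_{ik}=\mu_i\Big\}.$$
A plan is *hard* if each row has one nonzero entry. Let $B_\varphi(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$. The full model of Anonymous (2027) is
$$\Psi(\pi,D')=\sum_{i,j,k,l}B_\varphi(D'_{kl},D_{ij})\pi_{ik}\pi_{jl},\qquad F_\lambda=\Psi-\lambda\|\pi\|_F^2,$$
with $D'\in[m,M]^{L\times L}$ and $\lambda\ge0$.

Let $\psi$ be the convex conjugate of $\varphi$ on $J=\varphi'(I)$, and put $A_{ij}=\varphi'(D_{ij})$. Write $s_k=\sum_i\pi_{ik}$ and $p_k=\pi_{\cdot k}/s_k$. Empty columns are omitted from sums. Since $B_\varphi(d,D_{ij})=\varphi(d)+\psi(A_{ij})-dA_{ij}$, the optimal relation is $h_{kl}(\pi)=\psi'(p_k^\top Ap_l)$. The reduced loss is therefore
$$V(\pi):=\min_{D'}\Psi(\pi,D')=\sum_{i,j}\mu_i\mu_j\psi(A_{ij})-G(\pi),\qquad G(\pi)=\sum_{k,l}s_ks_l\,\psi(p_k^\top Ap_l).\tag{1}$$

### 2.2 Barrier and prototype threshold

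Let $\pi^a,\pi^b\in\mathcal C_K$ and $L\ge K$. Pad both plans with empty columns and give them optimal relations, obtaining states $z_a,z_b$. Define
$$\mathcal B_L^\lambda(\pi^a,\pi^b)=\inf_\eta\max_{s\in[0,1]}F_\lambda(\eta(s))-\max\{F_\lambda(z_a),F_\lambda(z_b)\}.\tag{2}$$
The infimum is over all continuous paths in $\mathcal C_L\times[m,M]^{L\times L}$ from $z_a$ to a relabeling of $z_b$. The barrier is nonincreasing in $L$. We write $\mathcal B_L=\mathcal B_L^0$ and treat $\lambda>0$ in Section 3.4.

The *prototype threshold* $L_\varphi(K)$ is the least $L$ such that $\mathcal B_L=0$ for all instances and all $\pi^a,\pi^b\in\mathcal C_K$. The *worst-case relative barrier* $R_\varphi(K,L)$ is the least $R\ge0$ such that
$$\mathcal B_L(\pi^a,\pi^b)\le R\max\{V(\pi^a),V(\pi^b)\}$$
for all of them. It is $\infty$ if no such $R$ exists.

## 3 Thresholds and Barrier Heights

Our bounds are expressed through the function
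$$\rho(\gamma)=\Big[1-\tfrac12(1+\gamma)^2\Big]_+,$$
which decreases from $\frac12$ at $\gamma=0$ to zero at $\gamma=\sqrt2-1$.

### 3.1 The sharp profile

**Theorem 1 (Barrier profile).** *If $\varphi''$ is log-concave on $I$, then as $K\to\infty$,*
$$\sup_{L\ge2K}\big|R_\varphi(K,L)-\rho(L/K^2)\big|\to0\qquad\text{and}\qquad\frac{L_\varphi(K)}{K^2}\to\sqrt2-1.$$

Thus any budget between $2K$ and $o(K^2)$ leaves a worst-case barrier of about half the endpoint loss.

The constant has a simple interpretation. Suppose that the two solutions explain separate, equally large parts of $D$. At an intermediate plan, let $a_1$ and $a_2$ be the fractions of mass whose prototype determines the first and the second label. A relation involves two nodes, so the plan explains $a_1^2+a_2^2$ times as much as an endpoint. A prototype that determines both labels holds mass at most $K^{-2}$, which gives $a_1+a_2\le1+L/K^2$. Every path passes through $a_1=a_2$, so avoiding a barrier requires $\frac12(1+L/K^2)^2\ge1$.

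Appendix B constructs a path that achieves this profile on every instance. The lower bound is Theorem 2.

### 3.2 Quadratic order for every generator

**Proposition 1 (Common refinement).** *Every generator satisfies $L_\varphi(K)\le K^2$.*

**Theorem 2 (Heat-kernel barriers).** *Fix a generator and $\epsilon>0$. For all large $K$ there are a connected regular simple graph with normalized Laplacian $\mathcal L$, a time $t$, and two hard partitions $\pi^a,\pi^b$ into $K$ equal clusters, such that for $D=e^{-t\mathcal L}$ and uniform $\mu$:*

*(1) $\max\{V(\pi^a),V(\pi^b)\}\le(1+\epsilon)\min_{\mathcal C_K}V$, and this minimum is positive;*

*(2) $\mathcal B_L(\pi^a,\pi^b)\ge\big(\rho(L/K^2)-\epsilon\big)\max\{V(\pi^a),V(\pi^b)\}$ for every $L\ge K$.*

The proofs are in Appendices A and C. Together they give $L_\varphi(K)=\Theta(K^2)$ for every generator.

### 3.3 Dependence on the generator

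**Theorem 3 (Converse).**

*(1) If $\varphi''$ is not log-concave on $I$, then $\liminf_K L_\varphi(K)/K^2>\sqrt2-1$.*

*(2) For the logistic generator $\varphi(x)=x\log x+(1-x)\log(1-x)$ on $(0,1)$, one has $L_\varphi(K)/K^2\to1$. Moreover, $R_\varphi(K,\lfloor\gamma K^2\rfloor)\to\infty$ for every $\gamma\in(0,1)$.*

The proof is in Appendix D.

**Corollary 1 (Characterization).** *$L_\varphi(K)/K^2\to\sqrt2-1$ if and only if $\varphi''$ is log-concave.*

Table 1 applies these results to the generators compared by Anonymous (2027) and to the logistic generator.

Table 1: Asymptotic prototype thresholds.

| Generator | $\varphi''(x)$ | Limit points of $L_\varphi(K)/K^2$ |
|---|---|---|
| Squared loss; Beta family, $\beta\ge2$ | $x^{\beta-2}$ | $\sqrt2-1$ |
| Kullback–Leibler (KL); Itakura–Saito; Beta family, $\beta<2$ | $x^{\beta-2}$ | in $(\sqrt2-1,\,1]$ |
| Logistic | $1/(x(1-x))$ | $1$ |

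### 3.4 Regularizer, floor, and diagonal restriction

**Corollary 2 (Regularized objective).** *Let $\pi^a,\pi^b$ be hard. Then $\mathcal B_L^\lambda\ge\mathcal B_L$. If $L\ge K^2$, then*
$$\mathcal B_L^\lambda\le\tfrac\lambda2\max_i\mu_i^2.$$
*If $\varphi''$ is log-concave, the same bound holds for $L\ge(\sqrt2-1+\epsilon)K^2$ and $K\ge K_0(\epsilon)$.*

The remaining term is the cost of splitting one node between two prototypes. All our lower bounds use hard endpoints, so those barriers persist for every $\lambda\ge0$. They also persist under a small floor $\pi_{ik}\ge\tau$ (Lemma 1).

The clustering experiments of Anonymous (2027) learn only the diagonal of $D'$. The other entries are fixed at a value $\delta_0\in[0,m)$ with $\varphi(\delta_0)$ finite, where $\varphi(0)$ denotes the limit at zero.

**Proposition 2 (Diagonal restriction).** *Impose this restriction, with any generator and any $\lambda\ge0$. On the heat kernel of a single edge with uniform $\mu$, the barrier between the two partitions of the nodes is at least a positive constant independent of $L\ge2$.*

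The proof is in Appendix E.

## 4 Related Work and Discussion

The path measurements of Anonymous (2027, Section 4.3) are the closest earlier work. Studies of learned GW targets establish hard minimizers (Van Assel et al., 2025), existence and quantization rates (Beier & Eckstein, 2026), and consistency in block models (Queric et al., 2026). Borgwardt & Viss (2019) transform one clustering into another using few exchanges. We know of no earlier bound on the number of prototypes needed to remove GW barriers.

Using spare units to connect solutions is an established idea for neural networks (Freeman & Bruna, 2017; Draxler et al., 2018). Kuditipudi et al. (2019) connect two networks without a barrier when half of each hidden layer is unused. Theorem 2 shows that no constant factor suffices for BGW.

Several of our tools are known. Monotonicity under refinement, which gives Proposition 1, is familiar from regularity lemmas (Frieze & Kannan, 1999). Lemma 2 is the tensorization inequality of Latała & Oleszkiewicz (2000); see Chafaï (2004) for its equivalent forms. Its squared-loss case underlies the factor-two approximation for co-clustering (Anagnostopoulos et al., 2008; Puolamäki et al., 2008; Jegelka et al., 2008). Appendix C uses the classical Latin square graphs, and the sampling in Lemma 5 follows Maurey's empirical method. Our contributions are the sliding-window path, the matching obstruction for all paths, and the characterization of generators.

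**Order of the Bregman arguments.** Queric et al. (2026) place the prototype in the second argument, with cost $B_\varphi(D_{ij},D'_{kl})$. Then (1) holds with $\psi=\varphi$ and $A=D$, and the proof of Theorem 1 applies whenever $1/\varphi''$ is concave. This covers the KL and logistic generators, which in that order give the Poisson and Bernoulli block-model losses. Exchanging the arguments of the logistic divergence therefore changes the threshold constant from $1$ to $\sqrt2-1$.

## 5 Conclusion

Removing all barriers between $K$-prototype BGW solutions takes $\Theta(K^2)$ prototypes. The smallest possible constant is $\sqrt2-1$, and it is attained exactly when $\varphi''$ is log-concave.

We do not determine the constant for KL or Itakura–Saito, or the exact barrier for $K\le L<2K$. The lower bounds use constructed instances. Theorem 2 takes a large heat time, and Theorem 3 uses positive relations that need not be heat kernels. The upper bounds show that paths exist, without asserting that mirror descent follows them.

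## APPENDIX

Appendix A collects the lemmas used throughout. Appendix B proves the upper bounds. Appendices C and D prove the lower bounds and are independent of each other. Appendix E treats the diagonal model.

We use two standard concentration results.

- **Bounded differences** (Boucheron et al., 2013). Suppose a function $Z$ of independent variables changes by at most $b_i$ when variable $i$ changes. Then $\operatorname{Var}Z\le\sum_i b_i^2$ and $\Pr(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/\sum_i b_i^2)$.
- **Hanson–Wright** (Rudelson & Vershynin, 2013). For a vector $\varepsilon$ of independent uniform signs and a square matrix $Q$,
$$\Pr\big(|\varepsilon^\top Q\varepsilon-\operatorname{tr}Q|>t\big)\le2\exp\big(-c_0\min\{t^2/\|Q\|_F^2,\ t/\|Q\|_{\rm op}\}\big),$$
where $c_0>0$ is an absolute constant.

## A SHARED LEMMAS: REDUCTION, TENSORIZATION, REFINEMENT, AND CROSSING

### A.1 Reduction to paths of plans

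For $r\in(0,1)$ write $\pi_r=(1-r)\pi+r\mu\mathbf 1^\top/L$.

**Lemma 1 (Reduction).** *The barrier (2) equals the barrier of $V-\lambda\|\cdot\|_F^2$ over paths in $\mathcal C_L$. With $r=L\tau/\min_i\mu_i$, the barrier between $\pi^a_r$ and $\pi^b_r$ under the floor $\pi_{ik}\ge\tau$ tends to it as $\tau\downarrow0$.*

*Proof.* Minimizing over $D'$ can only lower the values along a path. Conversely, take a path $\pi(s)$ of plans. The path $(\pi(s)_r,h(\pi(s)_r))$ is continuous because no column is empty. Join $z_a$ to its start by two segments, first in $\pi$ and then in $D'$, and treat the other end in the same way. The functions $F_\lambda$ and $V$ are uniformly continuous, and $F_\lambda$ is convex in $D'$. The maximum along the path thus rises by $o(1)$ as $r\downarrow0$.

For the floor, $\pi\mapsto\pi_r$ makes every path feasible. Conversely, a feasible path extends to the original endpoints by segments of length $O(r)$. Uniform continuity gives the limit. □

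### A.2 Tensorization

For a finitely supported random variable $Z$ in $J$, put $\operatorname{Ent}(Z)=\mathbb E\psi(Z)-\psi(\mathbb EZ)$. At $y=\varphi'(x)$ we have $1/\psi''(y)=\varphi''(x)$, and hence $(1/\psi'')'(y)=(\log\varphi'')'(x)$. Consequently,
$$\varphi''\text{ is log-concave}\iff1/\psi''\text{ is concave}.\tag{3}$$

**Lemma 2 (Latała–Oleszkiewicz).** *Let $1/\psi''$ be concave, and let $Z$ be a $J$-valued function of independent finitely supported variables $\xi,\zeta$. Then*
$$\operatorname{Ent}Z\le\mathbb E\operatorname{Ent}_\xi Z+\mathbb E\operatorname{Ent}_\zeta Z,$$
*where a subscript names the variable averaged over.*

*Proof.* By Cauchy–Schwarz and concavity, every $U$ satisfies
$$(\mathbb EU)^2\le\mathbb E[\psi''(Z)U^2]\,\mathbb E[1/\psi''(Z)]\le\mathbb E[\psi''(Z)U^2]/\psi''(\mathbb EZ).$$
So the second derivative of $\operatorname{Ent}$ in direction $U$ is nonnegative, and $\operatorname{Ent}$ is convex. Apply Jensen's inequality to the last term of the identity $\operatorname{Ent}Z=\mathbb E\operatorname{Ent}_\xi Z+\operatorname{Ent}_\zeta(\mathbb E_\xi Z)$. □

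### A.3 Refinement moves

Let $\Omega=[K]^2$, and call its elements *cells*. The *rows* and *columns* of $\Omega$ are the sets with fixed first and second coordinate, respectively. Define
$$\pi^{ab}_{i,(x,y)}=\pi^a_{ix}\pi^b_{iy}/\mu_i.$$
A partition $\mathcal P$ of $\Omega$ gives a plan $\pi^{\mathcal P}$ by merging the prototypes of $\pi^{ab}$ within each part. The row partition gives $\pi^a$, and the column partition gives $\pi^b$.

**Lemma 3 (Refinement moves).** *Let $\mathcal Q$ refine $\mathcal P$ and have at most $L$ parts. Any labeling of either $\pi^{\mathcal P}$ or $\pi^{\mathcal Q}$ is joined in $\mathcal C_L$ to some labeling of the other by a path on which $V\le V(\pi^{\mathcal P})$. If $\pi^a,\pi^b$ are hard, then $\|\pi\|_F^2\ge\|\mu\|_2^2-\frac12\max_i\mu_i^2$ on this path.*

*Proof.* In each part of $\mathcal P$, leave one part of $\mathcal Q$ in place. Transfer the others to unused prototypes, one node at a time. Every intermediate plan can be merged back to $\pi^{\mathcal P}$. Merging cannot increase $G$, by Jensen's inequality in (1). Reversing the procedure gives the other direction. For hard endpoints, at most one node is split at any time, and it is split between two prototypes. □

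*Proof of Proposition 1.* Move from the row partition to the partition into single cells, and then to the column partition. □

### A.4 The crossing point

In a *grid instance*, each node $i$ belongs to a cell $c(i)\in\Omega$, and each cell has mass $K^{-2}$. The endpoints $\pi^a,\pi^b$ are the hard partitions by row and by column. We push each $p_k$ forward to a distribution on $\Omega$. For such a distribution, set
$$\alpha_1(p)=\sum_x\Big(\sum_yp(x,y)\Big)^2,\qquad\alpha_2(p)=\sum_y\Big(\sum_xp(x,y)\Big)^2.$$
For a plan, set $a_i=\sum_ks_k\alpha_i(p_k)$ and $a_{12}=\sum_ks_k\alpha_1(p_k)\alpha_2(p_k)$.

**Lemma 4 (Crossing).** *In a grid instance, every $\pi\in\mathcal C_L$ satisfies $a_1+a_2\le1+L/K^2$. Every path in $\mathcal C_L$ from $\pi^a$ to a relabeling of $\pi^b$ contains a plan with*
$$a_1=a_2=\tfrac12(1+\sigma),\qquad a_{12}\ge[\sigma]_+,\qquad\text{for some }-1\le\sigma\le L/K^2.\tag{4}$$

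*Proof.* Two independent draws from $p$ share a row with probability $\alpha_1(p)$ and a column with probability $\alpha_2(p)$. Inclusion–exclusion gives $\alpha_1(p)+\alpha_2(p)\le1+\sum_cp(c)^2$. Moreover,
$$s_k\sum_cp_k(c)^2\le\max_c s_kp_k(c)\le K^{-2}.$$
Summing over $k$ proves the first claim.

The pair $(a_1,a_2)$ is continuous on $\mathcal C_L$, including at empty prototypes, because $0\le\alpha_i\le1$. It equals $(1,1/K)$ at $\pi^a$ and $(1/K,1)$ at every relabeling of $\pi^b$. Hence $a_1=a_2$ somewhere on the path. Finally, $(1-\alpha_1)(1-\alpha_2)\ge0$ gives $a_{12}\ge a_1+a_2-1$. □

## B THE SLIDING-WINDOW PATH

Put $\Delta_a=V(\pi^a)-V(\pi^{ab})$, define $\Delta_b$ likewise, and let $\Delta=\max\{\Delta_a,\Delta_b\}$. Then $0\le\Delta\le\max\{V(\pi^a),V(\pi^b)\}$.

**Proposition 3 (Upper bound).** *Let $\varphi''$ be log-concave.*

*(1) $\mathcal B_{2K}\le\Delta/2$.*

*(2) For each $\epsilon\in(0,1)$ there is $K_0(\epsilon)$ such that, whenever $K\ge K_0$, $\gamma\in[0,1]$ and $L\ge(\gamma+3\epsilon)K^2$, a sequence of refinement moves gives*
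$$\mathcal B_L\le\big[1-\tfrac12(1+\gamma)^2+\epsilon\big]_+\Delta.$$

*Proof.* **Step 1 (block costs).** Let $\nu_c$ be the mass of cell $c$ in $\pi^{ab}$, and let $\bar D=h(\pi^{ab})$. Entries of $h$ at empty prototypes are chosen arbitrarily in $[m,M]$. For $S,T\subseteq\Omega$ define
$$\mathcal E(S,T)=\min_{d\in[m,M]}\sum_{c\in S,\,c'\in T}\nu_c\nu_{c'}B_\varphi(d,\bar D_{cc'}).$$
This equals $\nu(S)\nu(T)\operatorname{Ent}(\varphi'(\bar D_{cc'}))$, where $c,c'$ are drawn independently from $\nu$ conditioned on $S$ and $T$. By (1),
$$V(\pi^{\mathcal P})-V(\pi^{ab})=\sum_{S,T\in\mathcal P}\mathcal E(S,T).\tag{5}$$

For $c=(x,y)$ and $c'=(x',y')$ put
$$e(c,c')=\nu_c\nu_{c'}B_\varphi(h_{xx'}(\pi^a),\bar D_{cc'}),\qquad f(c,c')=\nu_c\nu_{c'}B_\varphi(h_{yy'}(\pi^b),\bar D_{cc'}).$$
These are nonnegative measures on $\Omega^2$ with total masses $\Delta_a$ and $\Delta_b$. If $S$ and $T$ each lie in a row, the choice $d=h_{xx'}(\pi^a)$ gives $\mathcal E(S,T)\le e(S\times T)$. If each lies in a column, then likewise $\mathcal E(S,T)\le f(S\times T)$. If one lies in a row and the other in a column, (3) and Lemma 2 give
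$$\mathcal E(S,T)\le\sum_{c'\in T}\mathcal E(S,\{c'\})+\sum_{c\in S}\mathcal E(\{c\},T)\le(e+f)(S\times T).\tag{6}$$
The last inequality holds because a single cell lies in both a row and a column.

**Step 2 ($2K$ prototypes).** Concatenate $(1-s)\pi^a$ and $s\pi^b$. By (1) and (6), the loss of this plan exceeds $V(\pi^{ab})$ by
$$(1-s)^2\Delta_a+s^2\Delta_b+2s(1-s)\sum_{S\text{ row},\,T\text{ column}}\mathcal E(S,T)\le\big(1+2s(1-s)\big)\Delta\le\tfrac32\Delta.$$
This proves part (1).

**Step 3 (hybrid partitions).** Given $P\cup Q=\Omega$, define a partition $\mathcal P(P,Q)$ as follows. Cells of $P\setminus Q$ are grouped by row, cells of $Q\setminus P$ are grouped by column, and cells of $P\cap Q$ are singletons. There are at most $|P\cap Q|+2K$ parts. Enlarging $P$ or $Q$ refines the partition.

Apply Step 1 to each term of (5). Two singletons contribute zero. The measure $e$ is needed only when at least one part lies in $P\setminus Q$. The measure $f$ is needed only when at least one lies in $Q\setminus P$.

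Write $e=\Delta_a\hat e$ and $f=\Delta_b\hat f$ with probability measures $\hat e,\hat f$, chosen arbitrarily if the total mass is zero. Then
$$V(\pi^{\mathcal P(P,Q)})-V(\pi^{ab})\le e(\Omega^2\setminus Q^2)+f(\Omega^2\setminus P^2)\le\Delta\big(2-\hat e(Q^2)-\hat f(P^2)\big).\tag{7}$$

**Step 4 (a random window).** Let $b_c$ be the $(\hat e+\hat f)$-mass of the pairs containing $c$. Since $\sum_cb_c\le4$, the set $H=\{c:b_c>1/K\}$ has at most $4K$ cells. Draw independent uniform variables $t_c\in(0,1)$. Put $n=\lceil1/\epsilon\rceil$ and $\ell_j=(1-\gamma)j/n$, and for $0\le j\le n$ define
$$P_j=H\cup\{c:t_c>\ell_j\},\qquad Q_j=H\cup\{c:t_c\le\ell_j+\gamma\}.$$
Each pair of cells lies in $Q_j^2$ with probability at least $(\ell_j+\gamma)^2$, and in $P_j^2$ with probability at least $(1-\ell_j)^2$. Hence $Z_j=\hat e(Q_j^2)+\hat f(P_j^2)$ satisfies
$$\mathbb EZ_j\ge\tfrac12(1+\gamma)^2,\qquad\operatorname{Var}Z_j\le\sum_{c\notin H}b_c^2\le4/K.$$
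The count $|(P_j\cap Q_{j+1})\setminus H|$ has mean at most $(\gamma+\epsilon)K^2$ and variance at most $K^2$. By Chebyshev's inequality and a union bound over $j$, for $K\ge K_0(\epsilon)$ some outcome satisfies all the inequalities
$$Z_j\ge\tfrac12(1+\gamma)^2-\epsilon,\qquad|P_j\cap Q_{j+1}|+2K\le(\gamma+2\epsilon)K^2+6K\le L.$$

**Step 5 (the path).** The partition $\mathcal P(P_j,Q_{j+1})$ has at most $L$ parts. It refines both $\mathcal P(P_j,Q_j)$ and $\mathcal P(P_{j+1},Q_{j+1})$. Since $P_0=Q_n=\Omega$, the partition $\mathcal P(P_0,Q_0)$ refines the rows and $\mathcal P(P_n,Q_n)$ refines the columns.

Lemma 3 joins these partitions in order. By (7), along the resulting path,
$$V-V(\pi^{ab})\le\Delta\max\big\{1,\ 2-\tfrac12(1+\gamma)^2+\epsilon\big\}.$$
Subtracting $\Delta$ proves part (2). □

*Proof of Theorem 1.* Let $L\ge2K$ and $g=L/K^2$. If $g\ge1$, use Proposition 1. If $3\epsilon\le g<1$, use Proposition 3(2) with $\gamma=g-3\epsilon$. Otherwise use Proposition 3(1). In each case, for $K\ge K_0(\epsilon)$,
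$$R_\varphi(K,L)\le\big[1-\tfrac12(1+g)^2+7\epsilon\big]_+.$$
This gives the upper bound on the profile. For fixed $g>\sqrt2-1$ and small $\epsilon$ the right side is zero, which gives the upper bound on the threshold. Theorem 2 supplies both lower bounds. □

*Proof of Corollary 2.* Every plan has $\|\pi\|_F^2\le\|\mu\|_2^2$, with equality at hard plans. Hence $\mathcal B_L^\lambda\ge\mathcal B_L$. The zero-barrier paths above consist of refinement moves, so Lemma 3 gives the upper bound. □

## C BARRIERS ON HEAT KERNELS

*Proof of Theorem 2.* Put $r=\lfloor K^{1/3}\rfloor$. Draw independent uniform vectors $u_x^1,u_x^2\in\{\pm1\}^r$ for $x\in[K]$, and set $w_{(x,y)}=(u_x^1,u_y^2)\in\mathbb R^{2r}$.

**Step 1 (an estimate for all plans).** For a permutation $\varsigma$ of $[K]$ with $\operatorname{fix}(\varsigma)$ fixed points, and $i,j\in\{1,2\}$, let
$$E_\varsigma^{ij}=\frac1K\sum_xu_x^i(u_{\varsigma(x)}^j)^\top-\mathbf 1_{i=j}\frac{\operatorname{fix}(\varsigma)}K\,\mathrm{Id}_r.$$
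If $\|T\|_F=1$, then $\langle T,E_\varsigma^{ij}\rangle$ is a centered quadratic form in the signs. Its matrix has one nonzero block, $K^{-1}P_\varsigma\otimes T$, where $P_\varsigma$ is the permutation matrix. This block has Frobenius norm $K^{-1/2}$ and operator norm at most $1/K$. By Hanson–Wright, a deviation of size $t\ge1$ has probability at most $2e^{-c_0tK}$.

Take a union bound over $i,j,\varsigma$ and a $\frac12$-net of at most $5^{r^2}$ unit matrices $T$. With probability tending to one, $\|E_\varsigma^{ij}\|_F=O(\log K)$ for all $i,j,\varsigma$.

Now take any plan on a grid instance. Put $\bar w_k=\sum_cp_k(c)w_c$ and $\Sigma(\pi)=\sum_ks_k\bar w_k\bar w_k^\top$. Draw $k$ with probability $s_k$, and then cells $c,c'$ independently from $p_k$. Each cell is uniform on $\Omega$, so the matrix $\Theta^{ij}_{xx'}=K\Pr(c_i=x,\ c'_j=x')$ is doubly stochastic. Also $\operatorname{tr}\Theta^{ii}=Ka_i$.

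Block $(i,j)$ of $\Sigma(\pi)$ is $K^{-1}\sum_{x,x'}\Theta^{ij}_{xx'}u_x^i(u_{x'}^j)^\top$. By Birkhoff's theorem, $\Theta^{ij}$ is a convex combination of permutation matrices. Therefore
$$\big\|\Sigma(\pi)-\operatorname{diag}(a_1\mathrm{Id}_r,\,a_2\mathrm{Id}_r)\big\|_F=O(\log K),\tag{8}$$
uniformly over plans with any number of prototypes.

**Step 2 (a rational projection).** Let $\bar w$ and $W$ be the mean and covariance of $w_c$ for uniform $c$. The matrix $W$ is block diagonal. Moreover,
$$\mathbb E\|\bar w\|^2=2r/K,\qquad\mathbb E\Big\|K^{-1}\sum_xu_x^i(u_x^i)^\top-\mathrm{Id}_r\Big\|_F^2\le r^2/K.$$
We can thus fix signs for which (8) holds, $\|\bar w\|=o(1)$, and $\|W-\mathrm{Id}\|_{\rm op}=o(1)$. The matrix
$$\Pi_{cc'}=K^{-2}(w_c-\bar w)^\top W^{-1}(w_{c'}-\bar w)$$
is a rational orthogonal projection of rank $2r$ with $\Pi\mathbf 1=0$. Since $\log K=o(\sqrt r)$, (8) gives, uniformly in $\pi$,
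$$\sum_{k,l}s_ks_l(K^2p_k^\top\Pi p_l)^2=\big\|W^{-1/2}(\Sigma(\pi)-\bar w\bar w^\top)W^{-1/2}\big\|_F^2=r\big(a_1^2+a_2^2+o(1)\big).\tag{9}$$

**Step 3 (a simple graph).** Choose an integer $d\ge2K^2$ such that $d\Pi$ is integral. Put $n_{cc'}=d(2+\Pi_{cc'})\in[d,3d]$, and choose a prime $q\ge3d$. Enumerate the $q+1$ lines through the origin of $\mathbb F_q^2$.

The vertex set is $\Omega\times\mathbb F_q^2$. Join $(c,v)$ to $(c',v')$ when $v-v'$ is a nonzero point on one of the first $n_{cc'}$ lines. This graph is simple and regular. With uniform masses it gives a grid instance with $N=K^2q^2$.

The adjacency matrix splits into one $K^2\times K^2$ block for each character of $\mathbb F_q^2$. The trivial character gives $(q-1)d(2\cdot\mathbf 1\mathbf 1^\top+\Pi)$. A nontrivial character sums to $q-1$ on one punctured line and to $-1$ on each of the others. Its block has entries in $[-q,q]$, and hence norm at most $qK^2<(q-1)d$.

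The top eigenvalue $2(q-1)dK^2$ is therefore simple, so the graph is connected. The next eigenvalue is $(q-1)d$, and its spectral projection has entries $\Pi_{c(i)c(j)}/q^2$.

**Step 4 (large heat time).** Fix this graph and put $\theta=e^{-t(1-1/(2K^2))}$. As $t\to\infty$,
$$ND_{ij}=1+\theta\big(K^2\Pi_{c(i)c(j)}+o(1)\big).$$
By (1), $V(\pi)$ is the $s_ks_l$-weighted sum of $\operatorname{Ent}(A_{ij})$ over the prototype pairs. Expand $\varphi'$ to first order at $1/N$ and $\psi$ to second order at $\varphi'(1/N)$. Using $\|\Pi\|_F^2=2r$, we obtain, uniformly over all plans,
$$V(\pi)=\frac{\varphi''(1/N)\,\theta^2}{2N^2}\Big(2r-\sum_{k,l}s_ks_l(K^2p_k^\top\Pi p_l)^2+o(1)\Big).$$
Fix $\epsilon'>0$. Take $K$ large in (9), and then take $t$ large. There is a scale $V_0>0$ such that
$$\big|V(\pi)/V_0-(2-a_1^2-a_2^2)\big|\le\epsilon'\qquad\text{for every plan.}$$

**Step 5 (conclusion).** Both endpoints have $V\le(1+\epsilon')V_0$. On $\mathcal C_K$, Lemma 4 gives $a_1^2+a_2^2\le a_1+a_2\le1+1/K$, so $V\ge(1-1/K-\epsilon')V_0$. Every connecting path in $\mathcal C_L$ contains a plan satisfying (4). At that plan,
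$$V\ge\big(2-\tfrac12(1+L/K^2)^2-\epsilon'\big)V_0.$$
Both claims follow when $\epsilon'$ is small enough. □

## D GENERATORS WITHOUT LOG-CONCAVE CURVATURE

### D.1 Random relations on the grid

Take the nodes to be $\Omega$, with uniform masses. Fix a finitely supported law on $\mathbb R$ and a $J$-valued function $\Phi$ of two points of its support. Let $\xi,\zeta$ be independent symmetric $K\times K$ arrays whose entries on and above the diagonal are i.i.d. with this law. Define
$$A_{(x,y),(x',y')}=\Phi(\xi_{xx'},\zeta_{yy'}),\qquad D=\psi'(A)\ \text{entrywise}.$$
Let $\tilde\xi,\tilde\zeta$ be independent arrays with all entries i.i.d. from the same law, and define $\tilde A$ from them in the same way. Put
$$\Gamma(p,p')=\mathbb E\,\psi(p^\top\tilde Ap'),\qquad\bar G(\pi)=\sum_{k,l}s_ks_l\,\Gamma(p_k,p_l).$$

**Lemma 5 (Uniform approximation).** *As $K\to\infty$, $\sup_L\sup_{\pi\in\mathcal C_L}|G(\pi)-\bar G(\pi)|\to0$ in probability.*

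*Proof.* **Step 1 (monomials).** Both quantities are linear in $\psi$. By polynomial approximation on the convex hull of the range of $\Phi$, it suffices to treat $\psi(y)=y^d$ with $d\ge1$ fixed. Constants below depend only on $d$ and $\Phi$.

Let $\omega,\omega'\in\Omega^d$ be independent with law $\sum_ks_kp_k^{\otimes d}$. Put $H_A(\omega,\omega')=\prod_{j=1}^dA_{\omega_j\omega'_j}$. Then
$$G=\mathbb E_{\omega,\omega'}H_A,\qquad\bar G=\mathbb E_{\omega,\omega'}\mathbb E_{\tilde A}H_{\tilde A}.$$
We have $\mathbb E_AH_A=\mathbb E_{\tilde A}H_{\tilde A}$ unless $\omega$ and $\omega'$ meet a common row or column. Each coordinate of $\omega$ and $\omega'$ is uniform on $\Omega$, so this exception has probability at most $2d^2/K$. It remains to bound $\mathbb E_{\omega,\omega'}g$ for the bounded function $g=H_A-\mathbb E_AH_A$.

**Step 2 (balanced lists).** Put $n=\lceil K^{3/2}\rceil$. Call a list of $n$ elements of $\Omega^d$ *balanced* if each row and each column of $\Omega$ is met by at most $2dn/K$ of them. For two fixed balanced lists, let $S$ be the average of $g$ over their $n^2$ pairs.

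The variable $S$ has mean zero. Changing one of the $K(K+1)$ independent array entries changes it by $O(K^{-2})$. Bounded differences give $\Pr(|S|>\epsilon)\le2e^{-c\epsilon^2K^2}$ for some $c>0$. There are at most $K^{4dn}=e^{o(K^2)}$ pairs of lists. With probability tending to one, $|S|\le\epsilon$ for all balanced pairs.

**Step 3 (sampling a plan).** Fix arrays with this property and any plan. Draw both lists i.i.d. from the law of $\omega$. Then $\mathbb ES=\mathbb E_{\omega,\omega'}g$. The number of elements of a list that meet a given row or column is binomial with mean at most $dn/K$. By Chernoff's bound, both lists are balanced except with probability at most $4Ke^{-dn/(3K)}=o(1)$. Hence $|\mathbb E_{\omega,\omega'}g|\le\epsilon+o(1)$, uniformly in the plan. □

Both parts of Theorem 3 use a law with mean $0$ and variance $1$. Given $p,p'$, write $\mathbf x=(x,x')$, $\mathbf y=(y,y')$ and $w_{\mathbf{xy}}=p(x,y)p'(x',y')$, with marginals $w_{\mathbf x}$ and $w_{\mathbf y}$. Define
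$$U_1=\sum w_{\mathbf x}\tilde\xi_{\mathbf x},\qquad U_2=\sum w_{\mathbf y}\tilde\zeta_{\mathbf y},\qquad U_{12}=\sum w_{\mathbf{xy}}\tilde\xi_{\mathbf x}\tilde\zeta_{\mathbf y}.$$
These variables are bounded uniformly in $K,p,p'$, and $U_1,U_2$ are independent. Put $u_i=\mathbb EU_i^2=\alpha_i(p)\alpha_i(p')$. Averaging over the prototype pairs of a plan gives
$$\sum_{k,l}s_ks_l\,u_i=a_i^2,\qquad\sum_{k,l}s_ks_l\,u_1u_2=a_{12}^2.\tag{10}$$
Subtracting an affine function from $\psi$ in (1) leaves $V$ unchanged. We use this freedom once $D$ has been defined.

### D.2 Strict increase of the threshold

*Proof of Theorem 3(1).* **Step 1 (choice of relation).** By (3), $(1/\psi'')''>0$ on some interval. Choose a point $y_0$ in it with $\psi'''(y_0)\ne0$, and write $\psi_j=\psi^{(j)}(y_0)$. Then
$$\vartheta:=\frac{\psi_3^2}{2\psi_2}-\frac{\psi_4}4=\frac{\psi_2^2}4\,(1/\psi'')''(y_0)>0.$$
Use the law with values $2$ and $-\frac12$ and probabilities $\frac15$ and $\frac45$, or its reflection. Choose between them so that its third moment $m_3$ satisfies $m_3\psi_3>0$. Let $m_4$ be its fourth moment. For small $\delta>0$ set
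$$\Phi(\xi,\zeta)=y_0+\delta(\xi+\zeta)+\kappa\delta^2\xi\zeta,\qquad\kappa=-\psi_3/\psi_2.$$
Subtract from $\psi$ its tangent at $y_0$. All constants below are independent of $K,p,p'$ and $\delta$.

**Step 2 (fourth-order expansion).** Conditional on either array, $U_{12}$ has mean zero. Taylor's theorem therefore gives
$$\Gamma=g(U_1)+g(U_2)+\delta^4\Big(\tfrac12\psi_2\kappa^2\,\mathbb EU_{12}^2+\psi_3\kappa\,\mathbb E[U_1U_2U_{12}]+\tfrac14\psi_4u_1u_2\Big)+O(\delta^5),\tag{11}$$
where $g(U)=\sum_{j=2}^4\psi_j\delta^j\,\mathbb EU^j/j!$. Write $g_*$ for the value of $g$ at a single array entry, so that $g_*=\frac12\psi_2\delta^2+O(\delta^3)$.

**Step 3 (moments).** Put $\iota_1=\sum w_{\mathbf x}^2(1-w_{\mathbf x})$, and define $\iota_2$ likewise. Since $\max w_{\mathbf x}\le\sqrt{u_1}$,
$$u_1(1-u_1)\le2u_1(1-\sqrt{u_1})\le2\iota_1.$$
Also $0\le u_1-\sum w_{\mathbf x}^4\le2\iota_1$. It follows that
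$$\mathbb EU_1^3=m_3(u_1-\iota_1),\qquad\mathbb EU_1^4=3u_1^2+(m_4-3)\sum w_{\mathbf x}^4=m_4u_1+O(\iota_1),$$
and similarly for $U_2$.

For three independent draws $(\mathbf x_j,\mathbf y_j)$ from $w$,
$$\mathbb EU_{12}^2=\Pr(\mathbf x_1=\mathbf x_2,\ \mathbf y_1=\mathbf y_2),\qquad\mathbb E[U_1U_2U_{12}]=\Pr(\mathbf x_1=\mathbf x_2,\ \mathbf y_1=\mathbf y_3).$$
Each is the probability of an intersection of two events with probabilities $u_1$ and $u_2$. Each therefore differs from $u_1u_2$ by at most $u_1(1-u_1)\le2\iota_1$.

Substitute these estimates in (11), and use $\frac12\psi_2\kappa^2+\psi_3\kappa+\frac14\psi_4=-\vartheta$:
$$\Gamma=g_*(u_1+u_2)-\vartheta\delta^4u_1u_2-\Big(\tfrac16m_3\psi_3\delta^3+O(\delta^4)\Big)(\iota_1+\iota_2)+O(\delta^5).\tag{12}$$

**Step 4 (crossing).** For small $\delta$, the large bracket in (12) is positive. By (10), every plan satisfies
$$\bar G\le g_*(a_1^2+a_2^2)-\vartheta\delta^4a_{12}^2+O(\delta^5).$$
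Let $L\le(\sqrt2-1+\delta^{5/2})K^2$. At the plan given by (4),
$$\bar G-g_*\le g_*\big(\tfrac12(1+\sigma)^2-1\big)-\vartheta\delta^4[\sigma]_+^2+O(\delta^5).$$
If $\sigma\le\frac13$, the first term is at most $-g_*/9$. Otherwise the first term is at most $O(\delta^{9/2})$ and the second is at most $-\vartheta\delta^4/9$. In both cases, $\bar G\le g_*-\vartheta\delta^4/10$ for small $\delta$.

At $\pi^a$ we have $u_1=1$, $\iota_1=0$ and $\iota_2\le u_2=K^{-2}$. So (12) gives $\bar G(\pi^a)\ge g_*-O(\delta^5+K^{-2})$. The same bound holds for $\pi^b$.

Fix $\delta$ small, and then take $K$ large. Lemma 5 gives an instance on which every connecting path contains a plan whose value of $G$ is at least $\vartheta\delta^4/20$ below both endpoint values. By (1), $\mathcal B_L>0$. Hence $\liminf_KL_\varphi(K)/K^2\ge\sqrt2-1+\delta^{5/2}$. □

### D.3 The logistic generator

*Proof of Theorem 3(2).* Here $J=\mathbb R$ and $\psi(y)=\log(1+e^y)$. Use uniform signs and $\Phi(\xi,\zeta)=2\Lambda(\xi+\zeta)$ with $\Lambda>0$. After subtracting $y/2$, we have $|y|/2\le\psi(y)\le|y|/2+\log2$.

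**Step 1 (a bound for all plans).** The variables $U_1,U_2$ are independent, symmetric and bounded by $1$. Therefore
$$\mathbb E|U_1+U_2|=\mathbb E\max\{|U_1|,|U_2|\}\le\big(\mathbb E[U_1^2+U_2^2-U_1^2U_2^2]\big)^{1/2}=(u_1+u_2-u_1u_2)^{1/2}.$$
By (10) and Jensen's inequality,
$$\bar G\le\Lambda(a_1^2+a_2^2-a_{12}^2)^{1/2}+\log2.\tag{13}$$

**Step 2 (crossing).** At each endpoint one of $|U_1|,|U_2|$ equals $1$, so $\bar G\ge\Lambda$. Let $L=\lfloor\gamma K^2\rfloor$. At the plan given by (4),
$$a_1^2+a_2^2-a_{12}^2\le\tfrac12(1+\sigma)^2-[\sigma]_+^2\le1-\tfrac12(1-\gamma)^2,$$
because the middle expression is increasing on $[-1,1]$. For large $K$, Lemma 5 gives an instance with $|G-\bar G|\le\frac1{10}$ for all plans. On this instance,
$$\mathcal B_L\ge\Lambda\Big(1-\sqrt{1-\tfrac12(1-\gamma)^2}\Big)-1.$$

**Step 3 (endpoint loss).** The constant term in (1) is the value of $G$ at the partition into single nodes. By (13), it is at most $\Lambda+\log2+\frac1{10}$. Both endpoints thus have $V\le\log2+\frac15<1$.

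Since $\Lambda$ is arbitrary, $R_\varphi(K,\lfloor\gamma K^2\rfloor)\to\infty$. Together with Proposition 1, this gives $L_\varphi(K)/K^2\to1$. □

## E THE DIAGONAL RESTRICTION

*Proof of Proposition 2.* The kernel has diagonal entries $M$ and off-diagonal entries $m<M$. Both endpoints are hard, so it suffices to take $\lambda=0$.

**Step 1 (reduced loss).** Put $\chi(y)=\varphi(\delta_0)+\psi(y)-\delta_0y=B_\varphi(\delta_0,\psi'(y))$. Both $\chi$ and $\chi'=\psi'-\delta_0$ are positive on $[\varphi'(m),\varphi'(M)]$. After optimizing the diagonal, the loss is a constant minus $\sum_kg(\pi_{\cdot k})$. For a column of mass $s$ and distribution $p$,
$$g=s^2\chi(p^\top Ap),\qquad\partial_ig=2s\Big[\chi(p^\top Ap)+\chi'(p^\top Ap)\big((Ap)_i-p^\top Ap\big)\Big].$$

**Step 2 (strict minima, uniformly in $L$).** At the one-cluster partition, $(Ap)_i=p^\top Ap$, so $\partial_ig>0$ for both nodes. At the two-cluster partition, $\partial_ig=\chi(A_{11})>0$ in the column of node $i$. It is strictly smaller in the other occupied column, because $A_{12}<A_{11}$.

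Fix either endpoint, and let $t$ be the mass that a plan places outside the support of that endpoint. For small $t$, the total contribution of the occupied columns to $\sum_kg$ falls by at least $ct-Ct^2$, where $c,C>0$ do not depend on $L$. All other columns together contribute at most $t^2\max\chi$. Hence there is $t_0\in(0,\frac12)$, independent of $L$, such that the loss exceeds that of the endpoint by at least $ct_0/2$ whenever $t=t_0$. Choose $c$ and $t_0$ to work for both endpoints.

**Step 3 (conclusion).** Every relabeling of the other endpoint has $t\ge\frac12$. A connecting path therefore passes through $t=t_0$ for each endpoint, and its barrier is at least $ct_0/2$. □
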